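\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\NP}{$\mathsf{NP}$-hard}
\newcommand{\fin}{\operatorname{in}}
\newcommand{\fout}{\operatorname{out}}

\title{How Hard Districting Becomes When the Centers Are Prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge-based districting with $p$ prescribed centers asks for a partition of the edges of a network into contiguous districts with loads between $\Phi_l$ and $\Phi_u$. This paper studies how far these bounds must be relaxed to make the problem tractable. Whenever a feasible plan exists, we find in polynomial time a contiguous plan whose $j$-th smallest load is at least $(j/p)\Phi_l$ for every $j$, and whose largest load is at most $H_p\Phi_u$, where $H_p=1+\frac12+\dots+\frac1p$. In directed networks, where contiguity means reachability from the center, both $1/p$ and $H_p$ are exactly optimal for every fixed $p\ge2$ unless $\mathsf P=\mathsf{NP}$. In undirected planar graphs with unit weights and maximum degree four, and with $p$ part of the input, it is \NP\ to guarantee a smallest load of $\Phi_l/p^{1-\varepsilon}$. On the same graphs, compactness is \NP\ to approximate within $|E|^{1/2-\varepsilon}$, even if the lower bound is dropped and the upper bound is multiplied by $p^{1-\varepsilon}$. Finally, in connected undirected graphs with unit weights, moving $k$ centers yields the balance factors $\Omega(k/p)$ and $O(\log(2p/k))$.
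\end{abstract}

\section{Introduction}

\textit{Edge-based districting} divides the streets of a road network among $p$ service centers. Plans are judged by three criteria \cite{KR}: \textit{balance}, meaning that every workload lies between given bounds; \textit{contiguity}, meaning that a center reaches its streets without using those of another district; and \textit{compactness}, meaning that streets are close to their centers.

Jost, Escobedo \& Kirchheim \cite{JEK} classified 32 combinations of such requirements as polynomially solvable or \NP. Their aim was to tell a planner which requirements to relax, and they left the approximability of the hard variants open. The question matters because balance is rarely abandoned altogether. A planner is more likely to widen the tolerance, and then needs to know by how much.

We address this question when the centers are prescribed, as they are whenever the depots have already been built. In the classification of \cite{JEK}, balance together with contiguity is \NP\ whether the centers are prescribed or free. Approximation separates the two cases sharply. With free centers in an undirected graph, the best possible smallest load can be approximated within a factor of $2$ \cite{BCI}. With prescribed centers, we show that a factor of $p$ is attainable and that $p^{1-\varepsilon}$ is \NP, even on planar graphs.

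The algorithm controls all loads at once. On every feasible instance, it returns a contiguous plan whose sorted loads $\ell_1\le\dots\le\ell_p$ satisfy
\[
\frac jp\,\Phi_l\;\le\;\ell_j\;\le\;H_p\,\Phi_u\qquad(j=1,\dots,p).
\]
For directed networks, the factors $1/p$ and $H_p$ are the exact boundary between polynomial time and $\mathsf{NP}$-hardness, for every fixed $p\ge 2$.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} summarizes the results and treats balance, with the algorithm in Section~\ref{sec:alg} and the hardness proofs in Section~\ref{sec:hard}. Section~\ref{sec:comp} adds compactness. Section~\ref{sec:move} measures what is gained by moving some of the centers, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

Kalcsics \& R\'ios-Mercado \cite{KR} survey districting models, and Kassem et al.\ \cite{KJE} give recent exact formulations for contiguous edge-based districts. Worst-case guarantees come mainly from the two lines of work below.

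\subsection{Connected Partitions with Free and Prescribed Centers}

Chu et al.\ \cite{CWWC} show that a tree with at least $p$ edges can be split into $p$ edge-disjoint subtrees whose sizes differ by a factor of at most $2$. For weighted graphs, Bornd\"orfer et al.\ \cite{BCI} give $2$-approximations for maximizing the smallest load and for minimizing the largest load. Casel et al.\ \cite{CFI} give $3$-approximations for the node-based analogs. None of these algorithms requires the parts to contain given centers.

Lari et al.\ \cite{LRPS} study the complexity of solving node-based problems with fixed centers exactly. If all other nodes are adjacent only to centers, maximizing the smallest load is a restricted max-min allocation problem, which has a constant-factor approximation \cite{AKS}. Our results show that this does not extend to general graphs.

Eube et al.\ \cite{ELR} prove that connected $k$-median with disjoint clusters is hard to approximate within $n^{1-\varepsilon}$. In their model, the metric is unrelated to the graph. We use shortest-path distances, for which contiguity and compactness with prescribed centers are jointly tractable \cite[Theorem~2]{JEK}. The hardness in Section~\ref{sec:comp} is therefore caused by adding a very weak balance constraint.

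\subsection{Confluent Flows}

A flow is \emph{confluent} if all flow leaving a node uses one arc. Chen, Rajaraman \& Sundaram \cite{CRS} introduced the problem of minimizing the largest load of such a flow. The closest work to ours is by Chen et al.\ \cite{CKL}. For $p$ sinks, they round a fractional flow with loads at most $1$ to a confluent flow with loads at most $1+\ln p$. They also give an example that forces load $H_p$, and they prove $\mathsf{NP}$-hardness of the factor $\frac12\log_2p$ in directed graphs. A logarithmic guarantee for the upper balance bound alone is thus due to them. Shepherd \& Vetta \cite{SV} prove stronger hardness for nonuniform capacities. These results do not bound the loads from below.

Our rounding takes its first two steps, and the tree that remains when they no longer apply, from \cite{CKL}. The third step shifts flow along an alternating path, a standard operation that also appears in \cite[Theorem~3]{JEK}. Our contribution is the rule for the direction of this shift and the resulting invariant, which bounds the loads from both sides. Among the reductions, the use of a two-paths instance as a switch follows \cite{CRS,CKL}. Encoding a truth assignment by a path through a chain of cycles goes back to Even, Itai \& Shamir \cite{EIS}.

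\section{Preliminaries}\label{sec:pre}

\subsection{Parameters and Design Criteria}

An instance consists of a graph $G=(V,E)$ with rational weights $b_e>0$, centers $c_1,\dots,c_p\in V$, and rational bounds $0<\Phi_l\le\Phi_u$. A \emph{plan} is a partition of $E$ into possibly empty \emph{districts} $E_1,\dots,E_p$. Districts may share vertices. The \emph{load} of district $i$ is $b(E_i)=\sum_{e\in E_i}b_e$. The criteria are as follows.

\begin{itemize}
\item[(B)] Balance: $\Phi_l\le b(E_i)\le\Phi_u$ for every $i$.
\item[(C)] Contiguity: every edge of $E_i$ lies on a walk that starts at $c_i$ and uses only edges of $E_i$.
\item[(O)] Compactness: the \emph{cost} $\sum_i\sum_{e\in E_i}d_{c_i,e}$ is minimized. Here $d_{v,e}$ is the distance in $G$ from $v$ to the nearer end of $e$, plus $\alpha b_e$ for a fixed $\alpha\in[0,1]$.
\end{itemize}

A plan is \emph{feasible} if it satisfies (B) and (C), and an instance is feasible if it has such a plan. In the notation of \cite{JEK}, finding a feasible plan is the problem $\theta_{B,C,I,W}$, or $\theta_{B,C,I}$ for unit weights. We also consider directed graphs, where the walks in (C) must be directed.

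An instance is \emph{$\tau$-tight} if $\Phi_u\le(1+\tau)\Phi_l$. In all hardness statements, $\tau\in(0,1]$ and $\varepsilon\in(0,\frac12)$ are arbitrary fixed constants. We write $x^+=\max(x,0)$.

The reductions use the following \emph{completion} step. Suppose that every edge lies on a walk from some center, and that disjoint contiguous districts cover part of $E$. On a walk from a center to an unallocated edge, the first unallocated edge starts at a vertex that some district reaches. It can be added to that district. Repeating this gives a contiguous plan.

\subsection{Problems Used in the Reductions}

\textsc{Two Paths} asks whether a digraph has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. It is $\mathsf{NP}$-complete \cite{FHW}. By adding new terminals, we may assume that the four terminals are distinct, that each $s_i$ has just one incident arc, which leaves it, and that each $t_i$ has just one incident arc, which enters it. We may also assume that $t_i$ is reachable from $s_i$, and that every arc is reachable from $s_1$ or $s_2$.

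In \textsc{Planar Monotone 3-SAT}, every clause has at most three literals, which are all positive or all negative. The formula comes with a crossing-free drawing. Variables are disjoint segments of the horizontal axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical segments join each clause to its variables. Deciding satisfiability is $\mathsf{NP}$-complete \cite{BK}.

\subsection{Extending the Results to Node-Based Districting}

In the node-based analog, the vertices carry the weights and the centers are distinct. Each district is a set of vertices that contains its center and is reachable from it within the induced subgraph. The results of Section~\ref{sec:main} carry over to this setting, apart from the restrictions on planarity and degree. The necessary changes are noted after the proofs.

\section{Subproblem Approximability Classification}\label{sec:main}

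Table~\ref{tab} summarizes the results. Each row concerns the task of finding a contiguous plan for an instance that is promised to be feasible.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{5cm}lll}
\toprule
Quantity & Graphs & Polynomial time & \NP\\
\midrule
Smallest load$/\Phi_l$ & directed & $1/p$ [\ref{thm:alg}] & $1/p+\varepsilon$ [\ref{thm:dir}]\\
Largest load$/\Phi_u$ & directed & $H_p$ [\ref{thm:alg}] & $H_p-\varepsilon$ [\ref{thm:dir}]\\
Smallest load$/\Phi_l$ & undirected & $1/p$ [\ref{thm:alg}] & $1/p^{1-\varepsilon}$ [\ref{thm:und}]\\
Largest load$/\Phi_u$, with cost within $|E|^{1/2-\varepsilon}$ of the optimum & undirected & $p$ (nearest center) & $p^{1-\varepsilon}$ [\ref{thm:comp}]\\
Smallest load$/\Phi_l$, with unit weights and $k$ centers moved & undirected & $k/(3p)$ [\ref{thm:move}] & $(k/p)^{1-\varepsilon}$ [\ref{thm:movehard}]\\
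\bottomrule
\end{tabular}
\caption{Attainable and \NP\ guarantees, with theorem numbers in brackets. The directed hardness results hold for every fixed $p\ge2$. In the undirected ones, $p$ and $k$ are part of the input.}
\label{tab}
\end{table}

\subsection{Guarantees Attainable in Polynomial Time}\label{sec:alg}

\begin{theo}\label{thm:alg}
For directed or undirected instances with arbitrary positive weights, a polynomial-time algorithm either certifies infeasibility or returns a contiguous plan whose sorted loads $\ell_1\le\dots\le\ell_p$ satisfy all of the following:
\begin{itemize}
\item[(a)] $\ell_j\ge (j/p)\,\Phi_l$ for every $j$;
\item[(b)] $\ell_p\le H_p\,\Phi_u$;
\item[(c)] $\sum_j(\ell_j/\Phi_u-x)^+\le p\,e^{-x}$ for every $x\ge0$.
\end{itemize}
\end{theo}

All three bounds follow from one rounding lemma. Consider a loopless digraph whose vertices are \emph{units} and \emph{sinks} $t_1,\dots,t_p$, where no arc leaves a sink. Each unit $u$ has a rational demand $\mu(u)\ge0$. Call a nonnegative rational flow \emph{admissible} if
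\[
\fout(u)=\mu(u)+\fin(u)\le1\quad\text{for every unit }u,
\qquad
\fin(t_i)\le1\quad\text{for every }i.
\]

\begin{lem}\label{lem:round}
From an admissible flow, one can compute in polynomial time disjoint sets $U_1,\dots,U_p$ of units that cover all units of positive demand and have the following properties. Every unit in $U_i$ has a directed path to $t_i$ inside $U_i\cup\{t_i\}$, and the numbers $Z_i=\mu(U_i)$ satisfy
\begin{equation}\label{eq:key}
\sum_{i=1}^p(Z_i-\lambda)^+\;\le\;\bigl|\{i:Z_i>\lambda\}\bigr|\qquad\text{for every }\lambda\ge0 .
\end{equation}
\end{lem}

In words, the sets whose demand exceeds any given threshold exceed it by at most $1$ on average.

\begin{proof}
We start with empty sets $U_i$ and modify the network while keeping the flow admissible. Arcs without flow are deleted. Units without outflow have zero demand and are deleted as well. Let $z_i=\mu(U_i)$ be the demand already allocated to sink $i$, and let $r_i=\fin(t_i)$.

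Let $H$ be the digraph consisting of the current arcs and a reversed copy of every arc that enters a sink. A simple directed cycle of $H$ is \emph{trivial} if it consists of an arc and its reversed copy. While units remain, we apply the first of the following steps that is possible.

\smallskip
\textit{Step 1: Some unit $u$ has a single outgoing arc, and this arc enters a sink $t_i$.}
Move $u$ from the network to $U_i$. Redirect the arcs entering $u$ to $t_i$, and merge parallel arcs by adding their flows. Then $z_i$ rises by $\mu(u)$ and $r_i$ falls by $\mu(u)$. An arc into $t_i$ always represents an original arc into $U_i\cup\{t_i\}$, which gives the required paths.

\smallskip
\textit{Step 2: $H$ has a nontrivial simple cycle.}
Subtract $\delta$ from the flow on each unreversed arc of the cycle, and add $\delta$ to each arc whose reversed copy is on the cycle. Choose $\delta$ as the smallest flow on an unreversed arc of the cycle.

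The cycle enters a sink by an unreversed arc and leaves it by a reversed one, so every $r_i$ is unchanged. It leaves a unit by an unreversed arc. If it also enters that unit by an unreversed arc, inflow and outflow both fall by $\delta$. Otherwise both are unchanged. Hence the flow stays admissible.

\smallskip
\textit{Step 3: Neither of the previous steps applies.}
Among the strong components of $H$ that are reachable from a unit, choose a component $C$ that no arc leaves. Every vertex reachable from a unit has an outgoing arc in $H$, so $C$ has at least two vertices.

Each arc of $C$ lies on a simple cycle, and this cycle is trivial. Thus $C$ consists of pairs of opposite arcs between units and sinks. Its underlying undirected graph is a tree, since an undirected cycle could be oriented to give a nontrivial cycle of $H$. Every unit has degree at least two in this tree, because Step~1 does not apply. The tree therefore has two leaves $t_i$ and $t_j$, both sinks. Each has exactly one incoming arc in the entire network, because no reversed arc leaves $C$.

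Name the two leaves so that
\[
z_i\ge z_j .
\]
Along the tree path from $t_i$ to $t_j$, alternately subtract and add $\delta$, starting with a subtraction. Choose $\delta$ as the smallest flow on an arc where we subtract. Then $r_i$ falls by $\delta$ and $r_j$ rises by $\delta$. All other inflows, and all outflows, are unchanged. The sink $t_j$ receives flow from a single unit, so $r_j\le1$ still holds.

\smallskip
Each step reduces the number of arcs, and all flows remain multiples of the initial common denominator. A nontrivial cycle can be found by one path search per arc of $H$. The procedure therefore runs in polynomial time.

To prove \eqref{eq:key}, fix $\lambda\ge0$ and consider
\[
\Psi=\sum_{i:\,z_i>\lambda}(z_i+r_i-\lambda-1).
\]
Initially the sum is empty, so $\Psi=0$. Step~1 preserves $z_i+r_i$. If it brings a new index $i$ into the sum, then $z_i\le\lambda$ and $r_i\le1$ held before the step, so the new term is at most $0$. Step~2 does not change $\Psi$. In Step~3, whenever the gaining index $j$ is in the sum, so is the losing index $i$, since $z_i\ge z_j$. Hence $\Psi$ never increases. At the end, $r_i=0$ and $z_i=Z_i$ for all $i$, and $\Psi\le0$ is exactly \eqref{eq:key}.
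\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take the edges of $G$ as units. For distinct edges $e$ and $e'$, add the arc $(e,e')$ if $e$ can directly follow $e'$ on a walk. Add the arc $(e,t_i)$ if $e$ can be the first edge of a walk from $c_i$. Consider the following linear program, in which both the nonnegative arc flows and the demands are variables:
\begin{align*}
b_e/\Phi_u\le\mu(e)&\le b_e/\Phi_l &&\forall e\in E,\\
\fout(e)=\mu(e)+\fin(e)&\le1 &&\forall e\in E,\\
\fin(t_i)&=1 &&\forall i\in\{1,\dots,p\}.
\end{align*}
A feasible plan gives a solution: set $\mu(e)=b_e/b(E_i)$ for $e\in E_i$, and route these demands to $t_i$ along an in-tree spanning the units of $E_i$. If the program has no solution, the instance is therefore infeasible.

Otherwise, apply Lemma~\ref{lem:round}. All demands are positive, so $U_1,\dots,U_p$ is a contiguous plan. It satisfies
\begin{equation}\label{eq:scale}
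\Phi_lZ_i\le b(U_i)\le\Phi_uZ_i,\qquad \sum_iZ_i=p .
\end{equation}
Renumber so that $Z_1\ge\dots\ge Z_p$. Taking $\lambda=Z_{i+1}$ in \eqref{eq:key} gives
\begin{equation}\label{eq:top}
Z_1+\dots+Z_i\le i\,(Z_{i+1}+1)\qquad(0\le i<p).
\end{equation}

For (a), let $z=Z_{p-j+1}$ be the $j$-th smallest value. Inequality \eqref{eq:top} with $i=p-j$ yields
\[
p\le(p-j)(z+1)+jz=pz+p-j,
\]
so $z\ge j/p$.

For (b), let $A_i=(Z_1+\dots+Z_i)/i$. By \eqref{eq:top},
\[
(i+1)A_{i+1}=iA_i+Z_{i+1}\ge(i+1)A_i-1 .
\]
Thus $A_i\le A_{i+1}+\frac1{i+1}$. Since $A_p=1$, we obtain $Z_1=A_1\le H_p$.

For (c), let $F(\lambda)=\sum_i(Z_i-\lambda)^+$. This function is continuous and piecewise linear. Its right derivative is $-|\{i:Z_i>\lambda\}|$, which is at most $-F(\lambda)$ by \eqref{eq:key}. Hence $F(x)\le F(0)e^{-x}=pe^{-x}$.

By \eqref{eq:scale}, these three bounds imply the claimed bounds on the loads.
\end{proof}

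To maximize the smallest load, set $\Phi_u=b(E)$ and minimize $1/\Phi_l$ as a variable of the program. This gives a $p$-approximation. For unit weights it is also a $\sqrt{|E|}$-approximation. Indeed, if the optimum $\ell^*$ is positive, then every returned district is nonempty, so the ratio is at most $\min(p,\ell^*)\le\sqrt{p\ell^*}\le\sqrt{|E|}$.

For node-based districting, take the vertices as units. Give $c_i$ the single outgoing arc $(c_i,t_i)$, and give every other vertex an arc to each vertex that can precede it on a walk. The rest of the proof is unchanged.

\subsection{Guarantees That Are \NP}\label{sec:hard}

In the following constructions, a \emph{road} is a path whose inner vertices have no further edges and are not centers.

\begin{theo}\label{thm:dir}
Fix $p\ge2$. For directed $\tau$-tight instances with unit weights, each of the following is \NP:
\begin{itemize}
\item[(a)] distinguishing feasible instances from those in which every contiguous plan has a load below $(1/p+\varepsilon)\Phi_l$;
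\item[(b)] distinguishing feasible instances from those in which every contiguous plan has a load above $(H_p-\varepsilon)\Phi_u$.
\end{itemize}
\end{theo}

\begin{proof}
Let $D$ be an instance of \textsc{Two Paths} with $g$ arcs, and call a copy of $D$ a \emph{switch}. Roads are directed here, so each road belongs to a single district in every contiguous plan.

\smallskip
(a) Take roads $R_1,\dots,R_p$ with $y$ arcs each, and switches $D_1,\dots,D_{p-1}$. Road $R_i$ ends at terminal $s_1$ of $D_i$, and road $R_{i+1}$ starts at terminal $t_1$ of $D_i$. Place $c_p$ at the start of $R_1$. For $i<p$, place $c_i$ at terminal $s_2$ of $D_i$, and let a road $S_i$ with $L=py$ arcs start at terminal $t_2$ of $D_i$. Set $\Phi_l=L$ and $\Phi_u=L+pg$.

Suppose that the two paths exist. District $p$ takes all roads $R_i$ and the $s_1$--$t_1$ path in every switch. District $i<p$ takes the $s_2$--$t_2$ path of $D_i$ and the road $S_i$. Completion gives a feasible plan.

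Suppose that they do not exist, and consider any contiguous plan. Some district $X$ contains none of the $p-1$ roads $S_i$. If $X$ contains at most one road $R_i$, its load is at most $y+pg$. Otherwise, let $R_a$ be its first road. The center of $X$ is then $c_p$ or some $c_i$ with $i<a$. To reach a later road, $X$ must contain an $s_1$--$t_1$ path of $D_a$ and the road $R_{a+1}$. District $a$ can then neither use $R_{a+1}$ nor reach terminal $t_2$ of $D_a$, so its load is at most $g$.

In both cases, some load is at most $y+pg=(1/p+g/y)\Phi_l$. It suffices to take $y$ as the least integer above $g/\min(\varepsilon,\tau)$.

\smallskip
(b) Let $L$ be a multiple of $p!$. The network consists of stages $p,p-1,\dots,1$, in this order. Stage $i$ has roads $Q_{i,1},\dots,Q_{i,i}$ with $L/i$ arcs each, and switches $D_{i,1},\dots,D_{i,i-1}$. Road $Q_{i,m}$ ends at terminal $s_1$ of $D_{i,m}$, and road $Q_{i,m+1}$ starts at terminal $t_1$ of $D_{i,m}$.

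For $m<i$, input $m$ and output $m$ of stage $i$ are the terminals $s_2$ and $t_2$ of $D_{i,m}$. Input $i$ is the start of $Q_{i,1}$. Identify output $m$ of stage $i$ with input $m$ of stage $i-1$. Place $c_m$ at input $m$ of stage $p$. Set $\Phi_l=L$ and $\Phi_u=L+p^2g$.

Suppose that the two paths exist. District $m$ crosses each stage $i>m$ along the $s_2$--$t_2$ path of $D_{i,m}$. It then takes all roads of stage $m$, which have $L$ arcs in total, and the $s_1$--$t_1$ paths between them. Completion gives a feasible plan.

Suppose that they do not exist. In any contiguous plan, the district $X$ containing $Q_{1,1}$ contains a path $P$ from its center through all stages. We claim that $X$ contains a road of every stage $i$. If $P$ uses no such road, it crosses some switch $D_{i,m}$ from $s_2$ to $t_2$. The district containing $Q_{i,m+1}$ has a path through that switch to $t_1$. If this district were not $X$, it could not use the arc at $s_2$. Its path would then start at $s_1$ and be arc-disjoint from $P$, which is impossible. This proves the claim.

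Hence the load of $X$ is at least $\sum_iL/i=H_pL$. It suffices to take $L$ as the least multiple of $p!$ above $p^3g/\min(\varepsilon,\tau)$.
\end{proof}

If $j<p$ divides $p$, take $j$ disjoint copies of construction (a), each with $p/j$ centers. This shows that the factor $j/p$ in Theorem~\ref{thm:alg}(a) is also exactly optimal for such $j$.

Switches do not help in undirected graphs, where the two-paths problem is polynomially solvable. The next proof uses additional centers to forbid shortcuts: a district that passes directly in front of another center leaves that center with almost nothing.

\begin{theo}\label{thm:und}
Consider $\tau$-tight instances on connected undirected planar graphs with unit weights and maximum degree four, with $p$ part of the input.
\begin{itemize}
\item[(a)] It is \NP\ to distinguish feasible instances from those in which every contiguous plan has a load below $\Phi_l/\max(p^{1-\varepsilon},|E|^{1/2-\varepsilon})$.
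\item[(b)] Under the Exponential Time Hypothesis, there is a constant $c$ such that no polynomial-time algorithm finds, for all feasible instances with sufficiently large $p$, a contiguous plan with all loads at least $\Phi_l(\log_2p)^c/p$.
\end{itemize}
\end{theo}

\begin{proof}
We reduce from \textsc{Planar Monotone 3-SAT}. The construction uses three elements and an integer $L$ chosen below.
\begin{itemize}
\item A \emph{depot} at a vertex is a pendant edge whose leaf is a center.
\item A \emph{stock} at a vertex is a pendant path with $L$ edges. A district \emph{owns} the stock if it contains its first edge.
\item A \emph{valve} from $u$ to $w$ is a path $u,\sigma,\rho,w$ through two new vertices, with a stock at $\sigma$ and a depot at $\rho$.
\end{itemize}
A valve can be used in two ways. If it is \emph{idle}, the district of its depot takes the edge $\rho\sigma$ and the stock. If it is \emph{active}, a district arriving at $u$ takes $u\sigma$ and the stock, while the district of the depot continues along $\rho w$.

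\smallskip
\textit{The gadget.}
Replace every variable segment by a flat cycle, called a \emph{ring}, whose leftmost and rightmost vertices divide it into an upper and a lower half. Join consecutive rings by an edge. The leftmost and rightmost vertices of this chain are the \emph{entry} and the \emph{exit}.

For a clause with $m\le3$ literals, create a clause vertex with a depot. For each literal, add a valve from the clause vertex to a new \emph{attachment vertex} on the ring of its variable. It lies on the upper half for a positive literal and on the lower half for a negative one. The clause vertex with its depot and its $m$ valves forms the \emph{star} of the clause. The given drawing makes the stars pairwise disjoint.

Before the depots and stocks are drawn, follow the boundary of a thin neighborhood of each star. This closed curve crosses a ring on both sides of each attachment vertex and meets nothing else. Make the crossings new vertices $w_1,\dots,w_{2m}$, numbered along the curve. For $i<2m$, draw a valve from $w_i$ to $w_{i+1}$ along the curve. Add a stock at $w_{2m}$.

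The resulting gadget is planar and has maximum degree four. Each valve has one depot and one stock, and each clause contributes one more of each. So the gadget has equally many centers and stocks, say $r$. Let $g$ be the number of its edges outside the stocks. Both $r$ and $g$ are linear in the size of the formula.

\smallskip
\textit{The instance.}
Let $y=\lceil g/\tau\rceil$ and $L=(K+1)y$ for a parameter $K$. Take roads $R_0,\dots,R_K$ with $y$ edges each. Between consecutive roads, insert a copy of the gadget through its entry and exit. Place one more center at the free end of $R_0$. There are $p=Kr+1$ centers and $p-1$ stocks. Set $\Phi_l=L$ and $\Phi_u=(1+\tau)L$.

\smallskip
\textit{Case 1: The formula is satisfiable.}
The center on $R_0$ takes all roads. It crosses each gadget along the lower halves of the true variables and the upper halves of the false ones. The halves carrying true literals remain unused.

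For each clause, choose a true literal. The district of the clause vertex's depot activates the valve of this literal. The district of that valve continues to the attachment vertex and along one ring edge to a neighboring vertex $w_i$. Activate all valves from $w_i$ to $w_{2m}$, and let the district arriving at $w_{2m}$ take the stock there. All other valves are idle.

These districts are edge-disjoint, and each has exactly $L$ edges in roads or stocks. After completion, all loads lie between $L$ and $L+Kg\le\Phi_u$.

\smallskip
\textit{Case 2: The formula is unsatisfiable.}
We show that every contiguous plan has a load of at most $5y$. Some district $X$ owns no stock. If $X$ has edges in at most two roads, it has edges in at most three gadgets, and its load is at most $2y+3g\le5y$.

Otherwise, $X$ crosses at least two gadgets from entry to exit. Choose one of them that does not contain the center of $X$, and let $P\subseteq X$ be a simple path from its entry to its exit.

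If $P$ uses an edge of a valve, it runs through the whole valve. It then uses both non-pendant edges at $\rho$, so the district of the depot at $\rho$ has at most one edge.

If $P$ uses no valve, it follows exactly one half of every ring. Set a variable to true if $P$ follows its lower half. Some clause is false under this assignment. At each of its $m$ attachment vertices, $P$ uses both ring edges. The $m+1$ centers in the star of this clause can therefore leave it through no attachment vertex. The star has only $m$ stocks, so one of these centers owns none of them, and its load is at most $g$.

\smallskip
\textit{Choice of $K$.}
In Case~2, some load is at most $5\Phi_l/(K+1)$. Moreover, $p\le r(K+1)$ and $|E|\le2ry(K+1)^2$.

For (a), take $K=\lceil(10ry)^{1/\varepsilon}\rceil$. The instance has polynomial size, and $(K+1)/5$ exceeds both $p^{1-\varepsilon}$ and $|E|^{1/2-\varepsilon}$.

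For (b), start from a 3-SAT formula with $n$ variables and reduce it to the planar problem. Then $r\le n^a$ for some constant $a$. Take $K=2^{\lceil\sqrt n\rceil}$, so that the instance has size $2^{O(\sqrt n)}$ and $\log_2p\ge\sqrt n$. For large $n$,
\[
\frac5{K+1}\le\frac{5r}p<\frac{(\log_2p)^{2a+1}}p .
\]
An algorithm as in (b) with $c=2a+1$ would thus decide 3-SAT in time $2^{O(\sqrt n)}$. The hypothesis rules out time $2^{o(n)}$.
\end{proof}

In Theorems~\ref{thm:dir} and~\ref{thm:und}, every center has exactly one incident edge, and the feasible plans give this edge to that center. Passing to the line graph or line digraph, with these edges as centers, proves the node-based analogs. The line graph need not be planar.

\section{Adding the Compactness Criterion}\label{sec:comp}

Allocating each edge to its nearest center, with consistent tie-breaking, gives a contiguous plan of minimum cost \cite[Theorem~2]{JEK}. On a feasible instance, its loads are trivially at most $b(E)\le p\Phi_u$. The next theorem shows that improving this factor $p$ to $p^{1-\varepsilon}$ makes compactness hard to approximate.

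\begin{theo}\label{thm:comp}
Consider $\tau$-tight instances on connected undirected planar graphs with unit weights and maximum degree four, with $p$ part of the input. Given an instance and a number $T$, it is \NP\ to distinguish the following cases:
\begin{itemize}
\item[(i)] some feasible plan has cost at most $T$;
\item[(ii)] every contiguous plan with all loads at most $p^{1-\varepsilon}\Phi_u$ has cost above $|E|^{1/2-\varepsilon}\,T$.
\end{itemize}
\end{theo}

\begin{proof}
Place three copies of a \textsc{Planar Monotone 3-SAT} formula side by side, on disjoint variables, inside a vertical strip. Let $q$ be the total number of literal occurrences, and let $M=\lceil(8q+5)^{1/\varepsilon}\rceil$.

\smallskip
\textit{The instance.}
Draw a line along the axis from the left border of the strip to the right border. At each variable, let it split into the upper and lower halves of a flat rhombus. Take $M$ copies of this figure, called \emph{lanes}, shifted vertically by tiny distinct amounts. Number them from top to bottom. Lane $j$ ends at $u_j$ on the left and at $v_j$ on the right. Two lanes cross only near the left and right corners of the rhombi. The interiors of the $M$ rhombi of a variable have a convex intersection, its \emph{core}, which no lane meets.

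Create a vertex for each clause. Positive clause vertices lie above all lanes, and negative ones lie below them. For each literal, follow the given drawing from the clause vertex, cross the $M$ upper or lower halves at its variable, and stop inside the core. Call this curve a \emph{leg}, and place a \emph{literal center} at its end. The other centers are $v_1,\dots,v_M$, so $p=M+q\le2M$.

Turn the drawing into a planar graph as follows.
\begin{enumerate}
\item Make all ends and branch points vertices. Replace every crossing by two adjacent vertices of degree three, so that both curves run through the new edge.
\item Subdivide every edge that is not on a leg into $h$ edges, for a parameter $h$.
\item Add the two \emph{rails} $u_1u_2\cdots u_M$ and $v_1v_2\cdots v_M$ along the borders. Add the edge $u_1v_1$, drawn around the top.
\end{enumerate}
Let $N$ be the number of edges so far. Then $N\le gh$, where $g$ is independent of $h$ and polynomial in the size of the formula. Put $B=N^2$ and $L=\lceil2B/\tau\rceil$.

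A \emph{block} of size $s$ is a pendant edge followed by a binary tree, with $s$ edges in total and depth at most $2+\log_2s$. Attach a block of size $L$ to every $u_j$ and to every literal center. Attach a block of size $B$ to every clause vertex. The maximum degree is four. In a contiguous plan, each block lies in a single district. Set
\[
\Phi_l=L,\qquad\Phi_u=(1+\tau)L,\qquad T=|E|\,(2M+5+\log_2L).
\]

\textit{Case 1: The formula is satisfiable.}
Center $v_j$ follows lane $j$ along the lower halves of the true variables and the upper halves of the false ones, and it takes the block at $u_j$. These $M$ routes are vertical translates of the graph of one function, so they are disjoint. They also avoid the legs of true literals. Every literal center takes its own block. For each clause, the center of one true literal also takes its leg and the clause block. After completion, all loads lie between $L$ and $L+B+N\le\Phi_u$.

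A leg has $2M+1$ edges, and the rails with the edge $u_1v_1$ join $v_j$ to $u_j$ by at most $2M-1$ edges. Each block edge therefore costs at most $2M+4+\log_2L$. The other $N$ edges cost at most $N$ each, and $N^2=B\le|E|$. The total cost is at most $T$.

\smallskip
\textit{Case 2: The formula is unsatisfiable.}
Consider a contiguous plan with loads at most $p^{1-\varepsilon}\Phi_u\le2p^{1-\varepsilon}L$. The number of districts containing blocks at the left rail is at least
\[
\frac M{2p^{1-\varepsilon}}\ge\frac{M^\varepsilon}4>2q+1 .
\]
At most $q$ of them have a literal center. At most $q$ contain a leg edge at a clause vertex, and at most one contains $u_1v_1$. Choose a district $X$ among those that remain.

The center of $X$ is on the right rail. Thus $X$ contains a simple path $P$ from some $u_a$ to some $v_{a'}$ that has no inner vertex on a rail and avoids $u_1v_1$ and all clause vertices. This path uses only lanes and parts of legs between lanes. Its inner vertices have degree at most three.

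The path $P$ divides the strip into an upper and a lower side. Positive clause vertices are on the upper side, and negative ones are on the lower side. Each core lies entirely on one side. Set a variable to true if its core is on the upper side. Each of the three copies of the formula then has a false clause, and $P$ separates the vertex of such a clause from all of its literal centers.

Suppose that the block of each of these three clauses belongs to one of that clause's literal centers. Then three distinct districts other than $X$ contain paths between the two sides. These paths are edge-disjoint from each other and from $P$. They cannot pass through an inner vertex of $P$, where at most one edge is available. Each must therefore leave the lower side by one of the rail edges $u_{a+1}u_a$ and $v_{a'+1}v_{a'}$. Three edge-disjoint paths cannot do so.

Hence some clause block belongs to a center that is not a literal center of that clause. Any path from this center to the block traverses an entire subdivided edge. The plan thus has cost at least $Bh$.

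\smallskip
\textit{Choice of $h$.}
We have $|E|\le2pL\le6pB/\tau\le6pg^2h^2/\tau$. Consequently,
\[
\frac{Bh}T\ge\frac{\tau h}{6p\,(2M+5+\log_2L)},
\qquad
|E|^{1/2-\varepsilon}\le g\sqrt{6p/\tau}\;h^{1-2\varepsilon}.
\]
Here $p$, $M$ and $g$ do not depend on $h$, and $\log_2L=O(\log(gh))$. Taking $h$ to be a sufficiently large fixed power of $pg$ gives $Bh>|E|^{1/2-\varepsilon}T$, and the instance has polynomial size.
\end{proof}

\section{Parameterizing the Center Selection Criterion}\label{sec:move}

So far, no center could be moved. We now allow up to $k$ of them to be placed at arbitrary vertices. This interpolates between the variants $\theta_{B,C,I}$ and $\theta_{B,C,I,N}$ of \cite{JEK}.

\begin{theo}\label{thm:move}
Given a feasible instance on a connected undirected graph with unit weights, and an integer $1\le k\le p$, one can in polynomial time move at most $k$ centers and find a contiguous plan with all loads between
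\[
\frac k{3p}\,\Phi_l\qquad\text{and}\qquad\Bigl(9+3\ln\frac pk\Bigr)\Phi_u .
\]
\end{theo}

\begin{proof}
Assume $p\ge2$, as the case $p=1$ is trivial. By feasibility, the average load $\overline b=|E|/p$ satisfies $\Phi_l\le\overline b\le\Phi_u$ and $\overline b\ge1$. We use the following fact \cite[Lemma~10]{JEK}: a connected graph with at least two edges can be split efficiently into two connected edge sets, each containing at least one third of the edges.

Start with the plan of Theorem~\ref{thm:alg}, whose districts are all nonempty. A \emph{repair} first merges the lightest district into a district with which it shares a vertex. The heaviest remaining district has more than $\overline b$ edges, and we split it using the fact above. A part containing the old center keeps that center. The center freed by the merge is moved into the other part.

Let $x=3+\ln(p/k)$ and $S=\sum_i(b(E_i)/\Phi_u-x)^+$. Initially $S\le k$, by Theorem~\ref{thm:alg}(c). A merge increases $S$ by at most $1$, because the lightest load is at most $\Phi_u$. A split never increases $S$.

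Call a district \emph{small} if its load is below $k\Phi_l/(3p)$. By Theorem~\ref{thm:alg}(a), fewer than $k/3$ districts are small initially. A split never creates a small district, since both parts have load at least $\overline b/3$. Fewer than $k/3$ repairs therefore remove all small districts. At that point, $S\le4k/3$.

Continue to repair while some load exceeds $3x\Phi_u$. Both parts of each split now have load above $x\Phi_u$, so the split reduces $S$ by $x\ge3$. Each repair thus reduces $S$ by at least $2$, and at most $2k/3$ further repairs occur. In total, at most $k$ centers are moved.
\end{proof}

The factor $k/p$ is close to optimal, even when many centers may move.

\begin{theo}\label{thm:movehard}
Fix $\gamma\in(0,1)$. Given an instance as in Theorem~\ref{thm:und} and an integer $k$ with $p^\gamma\le k\le p$, it is \NP\ to distinguish instances that are feasible without moving any center from those in which every contiguous plan, after any $k$ centers are moved, has a load below $(k/p)^{1-\varepsilon}\Phi_l$.
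\end{theo}

\begin{proof}
Take the instance from the proof of Theorem~\ref{thm:und}(a), which has $p_0=Kr+1$ centers. Let $k=p_0^a$ for a fixed integer $a\ge\gamma(a+2)$, and take $k+1$ copies of the instance. Then $p=(k+1)p_0\le p_0^{a+2}$, so $k\ge p^\gamma$. Choose one stock in each copy, and join the free ends of these stocks by a path with $k$ edges. The graph is connected and planar, and its maximum degree is still four.

If the formula is satisfiable, use the earlier plan in every copy, and give the new edges to distinct adjacent districts. All loads are between $L$ and $L+Kg+1\le\Phi_u$.

If it is unsatisfiable, consider a copy from which no center has been moved. One of its original centers owns no stock of this copy, so its district is confined to the copy. The argument of Case~2 in Theorem~\ref{thm:und} now applies to the original centers of the copy, regardless of any other districts that enter it. It gives a load of at most $5\Phi_l/(K+1)$. Since $p/k\le2r(K+1)$ and $(K+1)^\varepsilon>10ry$, this is below $(k/p)^{1-\varepsilon}\Phi_l$.
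\end{proof}

\section{Conclusion}\label{sec:con}

When the centers are prescribed and a feasible plan exists, contiguous districts with loads between $\Phi_l/p$ and $H_p\Phi_u$ can be found in polynomial time. In directed networks, neither factor can be improved unless $\mathsf P=\mathsf{NP}$. In undirected planar networks, the first factor is optimal up to $p^\varepsilon$ under the same assumption, and up to a polylogarithmic factor under the Exponential Time Hypothesis.

The two balance bounds therefore behave very differently: guaranteeing every depot enough work is much harder than preventing overload. Compactness remains hard to approximate even when little of the balance requirement is left. On the positive side, in connected undirected graphs with unit weights, freeing any constant fraction of the centers restores constant factors for both balance bounds.

This paper does not determine the exact thresholds for undirected graphs. It also leaves open whether compactness can be approximated well when only some of the centers may be moved.

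\end{document}
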